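# A Sharp 1/t Law for PID Regulation of Second-Order Nonlinear Uncertain Systems with Unbounded Stiffness and Bounded Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter determines how fast a constant-gain PID controller removes the regulation error in the worst case over a class of second-order nonlinear plants. The position derivative of the nonlinearity is bounded only from above, and its velocity derivative is bounded on both sides. The plants are scalar, or vector-valued with symmetric partial Jacobians. For all gains that stabilize the worst-case linear model, the error is at most $CR_0/(1+t)$, where $R_0^2$ is an initial energy and $C$ is independent of the plant and the dimension. If the gains also satisfy Yao's endpoint-balanced condition, the worst-case error after a unit load step is $1/(k_it)+O(t^{-3/2})$. Stability alone does not give this constant: for scalar plants and fixed shifted gains, the asymptotic constant grows like the square root of the velocity-derivative bound. No finite-order linear time-invariant error feedback improves the order $1/t$.

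## I. Introduction

When one controller regulates every plant in an uncertainty class, how long must we wait until the error is small for all of them? Global asymptotic stability gives no answer, because the waiting time may depend on the plant. The question is especially relevant for the class $F_{L_1,L_2}$ of Zhao and Guo [1]. Its bound on the position derivative is one-sided, so it contains hardening springs and arbitrarily stiff mechanical stops.

The stabilizing PID gains for this class are now known. Write $p=k_p-L_1$, $q=k_d-L_2$, and $k=k_i$. Sufficient conditions were given in [1], [2], and Yao [3] relaxed them to $p>\Pi(q)$ with an endpoint-balanced Lyapunov function. Zhao, Zhu, and Guo [4] then proved that the Routh–Hurwitz condition $k>0$, $q>0$, $pq>k$ is necessary and sufficient. Their theorem covers larger classes, including vector plants with symmetric partial Jacobians.

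Less is known about rates. The uniform exponential estimates in [5], [6] assume two-sided Jacobian bounds. For the one-sided class, [3, Remark 2] refrains from claiming exponential convergence, and [4, Proposition 2.6] shows that a cubic spring destroys global exponential stability. To our knowledge, no pointwise decay rate valid uniformly over this class has been established.

This letter shows that the rate is $1/t$. There are three contributions.

1. A uniform bound of order $1/t$ holds throughout the Routh–Hurwitz region, and in every dimension under the symmetry assumption.
2. When $p>\Pi(q)$, the worst-case error after a unit load step is asymptotic to $1/(k_it)$. For fixed $k,q$ and large $L_2$, the threshold $\Pi(q)$ in this statement cannot be lowered to any fixed fraction of itself below $2/3$. The boundary of [3] thus remains relevant to performance, although it is not needed for stability.
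3. No finite-order linear time-invariant error feedback has worst-case error $o(1/t)$.

The proof uses the coordinates and the variational storage function of [4]. The new estimate is that, when damping is bounded, the dissipation dominates the storage itself, with a constant independent of the stiffness. This allows us to adapt the classical $1/t$ estimate for convex gradient flows, due to Brézis [7], to the PID loop. The certificate of [3] then fixes the constant.

Section II sets up the problem, Section III states the results, and Section IV proves them. Sections V and VI give an interpretation and examples, and Section VII lists what remains open.

*Notation.* We use the Euclidean inner product and norm, and $a^+=\max\{a,0\}$. Partial Jacobians are written $D_y$, $D_z$, and so on. Inequalities between symmetric matrices refer to quadratic forms. Unless stated otherwise, $c,C$ are positive constants depending only on $(k,p,q,L)$, and $c_0,C_0$ depend only on $(k,p,q)$. Their values may change between lines.

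## II. Problem Formulation

The plant and controller are
$$
\begin{aligned}
&\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+u,\\
&\dot\xi=e,\qquad u=k_pe+k_i\xi+k_d\dot e,\qquad e=y^*-x_1,
\end{aligned}\tag{1}
$$
where $x_1,x_2,u,y^*\in\mathbb R^n$ and the gains are scalars. For $L_1,L_2\ge0$, let $F^n_{L_1,L_2}$ consist of the $C^1$ maps $f$ whose two partial Jacobians are symmetric and satisfy, everywhere,
$$
D_{x_1}f\le L_1I,\qquad -L_2I\le D_{x_2}f\le L_2I .
$$
For $n=1$ this is the class of [1], [3]. Put
$$
k=k_i,\quad p=k_p-L_1,\quad q=k_d-L_2,\quad L=L_2,\quad Q=q+2L .
$$
All statements about the PID loop assume
$$
k>0,\qquad q>0,\qquad pq>k. \tag{2}
$$

With $x=\xi+f(y^*,0)/k$, $y=e$, and $z=\dot e$, the loop becomes
$$
\dot x=y,\qquad \dot y=z,\qquad \dot z=-kx-G(y,z), \tag{3}
$$
where $G(y,z)=k_py+k_dz+f(y^*-y,-z)-f(y^*,0)$. The maps obtained in this way are exactly the $C^1$ maps with symmetric partial Jacobians such that
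$$
G(0,0)=0,\qquad D_yG\ge pI,\qquad qI\le D_zG\le QI. \tag{4}
$$
We call them admissible. By symmetry, $G(y,0)=\nabla U(y)$ for a function $U$ with $U(0)=0$ and $U(y)\ge p|y|^2/2$. The initial energy is
$$
R_0^2=|x(0)|^2+|z(0)|^2+U(y(0)).
$$

Suppose that the loop is at equilibrium and a constant load $d$ is added to $f$. The response is the solution of (3) from $(d/k,0,0)$, and $R_0=|d|/k$ for every plant. The worst-case error after a unit load step is
$$
W(t)=\sup\bigl\{|y(t)|:\ G\text{ admissible},\ k|x(0)|=1,\ y(0)=z(0)=0\bigr\}.
$$
Since (4) is invariant under scaling of the state, the worst case for a load of size $|d|$ is $|d|W(t)$.

## III. Main Results

The first theorem gives the uniform rate.

**Theorem 1.** *Assume (2). There is a constant $C=C(k,p,q,L)$ such that, for every $n$, every $f\in F^n_{L_1,L_2}$, every set point, and every initial state,*
$$
|e(t)|+|\dot e(t)|\le\frac{CR_0}{1+t},\qquad |x(t)|\le CR_0\qquad(t\ge0). \tag{5}
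$$
*If $n=1$, then also $\int_0^\infty|e(t)|\,dt\le CR_0$.*

Its proof also identifies all plants for which global exponential stability holds.

**Corollary 1.** *Assume (2), and fix $f\in F^n_{L_1,L_2}$ and $y^*$. The origin of (3) is globally exponentially stable if and only if $|f(x_1,0)|/(1+|x_1|)$ is bounded.*

To describe the asymptotic constant, recall the boundary of [3]:
$$
\Pi(q)=\inf_{0<\mu<q}\Bigl[\frac k\mu+\frac\mu4\bigl(\sqrt{Q-\mu}-\sqrt{q-\mu}\bigr)^2\Bigr]. \tag{6}
$$
Let $m=m(k,p,q)>0$ be the first peak of the load response of the worst-case linear model. That is, $m$ is the value, at the first positive zero of $\dot y$, of the solution of
$$
\dddot y+q\ddot y+p\dot y+ky=0,\qquad y(0)=\dot y(0)=0,\quad \ddot y(0)=1. \tag{7}
$$
This zero exists because $y$ initially increases and tends to zero.

**Theorem 2.** *Assume (2).*

*(a) If $p>\Pi(q)$, then, uniformly in $n$,*
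$$
W(t)=\frac1{k_it}+O(t^{-3/2})\qquad(t\to\infty). \tag{8}
$$

*(b) For every $n$,*
$$
\liminf_{t\to\infty}ktW(t)\ge\max\bigl\{1,\ m(\sqrt{kQ}-p)\bigr\}.
$$

*(c) If $n=1$, then $\limsup_{t\to\infty}ktW(t)\le C_0\sqrt{1+L}$, where $C_0=C_0(k,p,q)$.*

The leading term in (8) depends on the integral gain alone. When $L=0$ we have $\Pi(q)=k/q$, so (8) then holds for all stabilizing gains. For $n=1$ and fixed $(k,p,q)$, parts (b) and (c) show that the asymptotic constant has exact order $\sqrt L$ as $L\to\infty$.

The next proposition limits how far the hypothesis of part (a) can be relaxed.

**Proposition 1.** *Fix $k,q>0$ and $0<\vartheta<2/3$. For all sufficiently large $L$ and all $p$ with $k/q<p\le\vartheta\,\Pi(q)$, one has $\liminf_{t\to\infty}ktW(t)>1$.*

Finally, a linear controller of higher order cannot improve the exponent.

**Theorem 3.** *Let $n=1$ and $y^*=0$. Replace the PID law by $u=K(s)e$, where $K$ is real rational and $K(s)/s$ is proper. There is $c_K>0$ such that, for every sufficiently large $T$, the plant $f=-Tx_1-1\in F^1_{L_1,L_2}$, with zero initial plant and controller states, satisfies*
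$$
\sup_{t\ge T}|e(t)|\ge c_K/T .
$$

## IV. Proofs of Main Results

### A. Proof of Theorem 1

Fix $\mu=(k/p+q)/2$, and set $\nu=k/\mu$, $\alpha=p-\nu>0$, and $\beta=q-\mu>0$. Following [4], introduce
$$
h(y,z)=G(y,z)-\nu y-\mu z,\qquad v=-kx-\mu z .
$$
Then $D_yh\ge\alpha I$ and $\beta I\le D_zh\le(Q-\mu)I$, and (3) reads
$$
\dot y=z,\qquad \dot z=-\nu y+v-h(y,z),\qquad \dot v=\mu\bigl(h(y,z)-v\bigr). \tag{9}
$$
For $\sigma\in\mathbb R^n$, let $P(\theta)=(y+(1-\theta)\sigma,\ \mu\theta\sigma)$, and define
$$
\Phi(y,v,\sigma)=\int_0^1\langle v-h(P(\theta)),\sigma\rangle\,d\theta,\qquad S(y,v)=\max_\sigma\Phi(y,v,\sigma).
$$
Up to notation, $S$ is the storage term in [4, (3.12)]. We prove all the properties that we need. Taking $\sigma=0$ shows that $S\ge0$. Set
$$
E=\tfrac12|z|^2+S,\qquad \rho=\sqrt{|y|^2+2E/\nu}.
$$

*Comparison with a convex duality gap.* The function $H(y)=U(y)-\nu|y|^2/2$ is $\alpha$-strongly convex, has gradient $h(y,0)$, and has minimum $H(0)=0$. Its convex conjugate $H^*$ is $C^1$ and satisfies $0\le H^*(w)\le|w|^2/(2\alpha)$. Define
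$$
\bar y=\nabla H^*(-kx),\qquad \Delta=H(y)+H^*(-kx)+k\langle x,y\rangle ,
$$
so that $\nabla H(\bar y)=-kx$. The function
$$
\Phi_0(\sigma)=-k\langle x,\sigma\rangle-H(y+\sigma)+H(y)
$$
is $\alpha$-strongly concave, vanishes at zero, and attains its maximum $\Delta$ at $\sigma_0=\bar y-y$. Hence $\Delta\ge\alpha|\sigma_0|^2/2$, and $\Phi_0(\lambda\sigma_0)\ge\lambda\Delta$ for $0\le\lambda\le1$.

The bounds on $D_zh$ give
$$
-\tfrac12\mu(Q-\mu)|\sigma|^2\le\Phi-\Phi_0+\mu\langle z,\sigma\rangle\le-\tfrac12\mu\beta|\sigma|^2. \tag{10}
$$
Thus the maximum defining $S$ is attained, and the maximizers are bounded on bounded sets of states. Since $\Phi$ is $C^1$, the function $S$ is locally Lipschitz. The upper bound in (10) yields
$$
E\le\Delta+\frac{q}{2\beta}|z|^2,\qquad\text{and hence}\qquad \rho(0)\le C_0R_0. \tag{11}
$$
The lower bound gives, for every $\sigma$,
$$
E\ge\tfrac12|z-\mu\sigma|^2+\Phi_0(\sigma)-\tfrac12\mu Q|\sigma|^2 .
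$$
Choosing $\sigma=\lambda\sigma_0$ with $\lambda=\alpha/(\alpha+2\mu Q)$, we get $E\ge\lambda\Delta/2$. Therefore
$$
|z|^2+\Delta+|y-\bar y|^2\le CE . \tag{12}
$$

*Dissipation of the storage.* Put $A=\int_0^1D_yh(P(\theta))\,d\theta\ge\alpha I$. Then $\nabla_v\Phi=\sigma$ and $\nabla_y\Phi=-A\sigma$. Symmetry of the Jacobians gives
$$
\nabla_\sigma\Phi=v-\int_0^1\frac{d}{d\theta}\bigl[\theta h(P(\theta))\bigr]d\theta-A\sigma .
$$
Every maximizer therefore satisfies
$$
v=h(y,\mu\sigma)+A\sigma. \tag{13}
$$
Along a solution, $S$ is differentiable at almost every time. At such a time, freeze a maximizer $\sigma$. The function $\Phi(y(\cdot),v(\cdot),\sigma)$ touches $S$ from below, so their derivatives agree. By (9) and (13),
$$
\begin{aligned}
\frac\nu2\frac{d}{dt}\rho^2
&=\langle z-\mu\sigma,\ v-h(y,z)\rangle-\langle A\sigma,z\rangle\\
&=-\langle z-\mu\sigma,\ h(y,z)-h(y,\mu\sigma)\rangle-\mu\langle A\sigma,\sigma\rangle\\
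&\le-\beta|z-\mu\sigma|^2-\mu\langle A\sigma,\sigma\rangle .
\end{aligned}\tag{14}
$$
We keep the unbounded matrix $A$ in the last term, because it controls $S$. Indeed,
$$
\frac d{d\theta}\langle h(P(\theta)),\sigma\rangle=\langle(\mu D_zh-D_yh)\sigma,\sigma\rangle\le\mu Q|\sigma|^2,
$$
so (13) implies
$$
S=\langle A\sigma,\sigma\rangle+\int_0^1\langle h(P(1))-h(P(\theta)),\sigma\rangle\,d\theta
\le\Bigl(1+\frac{\mu Q}{2\alpha}\Bigr)\langle A\sigma,\sigma\rangle .
$$
Also, $|z|^2\le2|z-\mu\sigma|^2+2\mu^2\langle A\sigma,\sigma\rangle/\alpha$. Consequently, almost everywhere,
$$
\frac d{dt}\rho^2\le-c_0|z|^2
\qquad\text{and}\qquad
\frac d{dt}\rho^2\le-cE. \tag{15}
$$
In particular, $\rho$ is nonincreasing. Thus $y$ and $z$ are bounded, $x$ grows at most linearly, and solutions exist for all $t\ge0$.

*Time-weighted estimate.* Let $\Psi(x)=H^*(-kx)/k$. Since $H\ge0$, (12) gives $0\le\Psi\le|x||\bar y|\le C|x|\rho$. Moreover,
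$$
\dot\Psi=-\langle\bar y,y\rangle\le-\tfrac12|y|^2+\tfrac12|y-\bar y|^2 .
$$
Integrating and using (12) and (15), we obtain, for every $s\ge0$,
$$
\int_s^\infty\rho^2dt\le2\Psi(x(s))+C\int_s^\infty E\,dt\le C\rho(s)\bigl(|x(s)|+\rho(s)\bigr). \tag{16}
$$
For $t\ge s$, write $\tau=t-s$ and $B=|x|^2+2\tau\Psi+\tau^2\rho^2$. Then
$$
\dot B=2\bigl(\langle x,y\rangle+\Psi\bigr)+2\tau\bigl(\rho^2-\langle\bar y,y\rangle\bigr)+\tau^2\frac d{dt}\rho^2 .
$$
By (12) and $E\le\nu\rho^2/2$,
$$
\langle x,y\rangle+\Psi=\frac{\Delta-H(y)}k\le C\rho^2,\qquad
\rho^2-\langle\bar y,y\rangle=\frac{2E}\nu+\langle y-\bar y,y\rangle\le C\rho\sqrt E .
$$
Completing the square in $\tau\sqrt E$ gives
$$
\dot B\le C\rho^2+C\tau\rho\sqrt E-c\tau^2E\le C\rho^2 .
$$
Together with (16), this proves
$$
\sqrt{|x(t)|^2+(t-s)^2\rho(t)^2}\ \le\ |x(s)|+C\rho(s)\qquad(t\ge s\ge0). \tag{17}
$$
Taking $s=0$ and using (11) and the monotonicity of $\rho$, we find
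$$
|x(t)|\le CR_0,\qquad \rho(t)\le CR_0/(1+t). \tag{18}
$$
This proves (5). It also shows that $\bar y\to0$, and hence that $x=-\nabla H(\bar y)/k\to0$.

*Integrated error.* Let $n=1$ and $\mathcal I=\{t:x(t)y(t)>0\}$. Since $\bar y$ has the sign of $-x$, on $\mathcal I$ we have $|y|\le|y-\bar y|$, and so $0<\rho^2\le CE$. By (15), $|y|\le\rho\le-C\dot\rho$ almost everywhere on $\mathcal I$. Hence $\int_{\mathcal I}|y|\,dt\le C\rho(0)$.

Almost everywhere, $\frac d{dt}|x|$ equals $|y|$ on $\mathcal I$ and $-|y|$ outside it. Therefore
$$
\int_0^\infty|y|\,dt\le|x(0)|+2\int_{\mathcal I}|y|\,dt\le CR_0. \qquad\blacksquare
$$

### B. Proof of Corollary 1

The growth condition is equivalent to boundedness of $|\nabla H(y)|/|y|$ on $y\ne0$. Suppose it holds, and allow constants to depend on the plant. Then $k|x|=|\nabla H(\bar y)|\le C\rho$ and $U(y)\le C|y|^2$. By (11), $\rho$ is comparable to $|(x,y,z)|$. Estimate (17) gives $\rho(s+T)\le\rho(s)/2$ for a fixed $T$, which proves global exponential stability.

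Conversely, start from $y(0)=y_0$, $z(0)=0$, and $kx(0)=-\nabla H(y_0)$. Then $\Delta(0)=0$, so $\rho(0)=|y_0|$ by (11). It follows that $|x(t)|\ge|x(0)|-t|y_0|$. If the growth condition fails, $|x(0)|/|y_0|$ can be arbitrarily large. For each $t$, some nonzero solution then retains at least half of its initial norm at time $t$. This excludes global exponential stability. $\blacksquare$

### C. Proof of Theorem 2

For lower bounds it suffices to take $n=1$, since a scalar plant can be repeated in each coordinate. The following lemma converts an integrator offset into a late error.

**Lemma 1.** *Let $G_0(y,z)=py+\Gamma(z)$ be admissible. Suppose that one of its unit load responses satisfies $y\ge0$ on $[0,t_1]$ and $x(t_1)=X>0$, where $0\le t_1<\infty$. Then $W(T)\ge X/T-O(T^{-3/2})$.*

*Proof.* For large $T$, put $\varepsilon=(X-T^{-1/2})/T$ and
$$
G(y,z)=G_0(y,z)-\Lambda\bigl((-y-\varepsilon)^+\bigr)^2,\qquad \Lambda>0 .
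$$
This map is admissible, and its response agrees with the given one on $[0,t_1]$. By (12) and (18),
$$
\tfrac\Lambda3\bigl((-y-\varepsilon)^+\bigr)^3\le H(y)\le\Delta+k|x||y|\le C,
$$
with $C$ independent of $\Lambda$. Choose $\Lambda$ so large that $y\ge-\varepsilon-T^{-2}$ at all times. Then
$$
x(T)\ge X-T(\varepsilon+T^{-2})\ge\tfrac12T^{-1/2}.
$$
Since $H\ge0$ and $H^*(-kx)\ge kx\varepsilon-H(-\varepsilon)$,
$$
kx(T)\bigl(y(T)+\varepsilon\bigr)\le\Delta(T)+\tfrac12\alpha\varepsilon^2=O(T^{-2}).
$$
Thus $y(T)\le-\varepsilon+O(T^{-3/2})$. $\blacksquare$

*Part (a).* Lemma 1 with $t_1=0$ and $x(0)=1/k$ gives the lower bound in (8), for all gains satisfying (2).

For the upper bound we use the certificate of [3], written in $\mathbb R^n$. As $p>\Pi(q)$, there is $\bar\mu\in(0,q)$ such that
$$
4(\bar\mu p-k)>\bar\mu^2(\sqrt b-\sqrt a)^2,\qquad a=q-\bar\mu,\quad b=Q-\bar\mu .
$$
Set
$$
V=\tfrac12\bar\mu k|x|^2+k\langle x,y\rangle+\tfrac12|z+\bar\mu y|^2+\tfrac12\bar\mu\sqrt{ab}\,|y|^2+U(y).
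$$
The symmetric matrix $\mathcal R=\int_0^1D_zG(y,\theta z)\,d\theta-\bar\mu I$ has spectrum in $[a,b]$, and differentiation gives
$$
\dot V\le-(\bar\mu p-k)|y|^2+\bar\mu\langle y,(\sqrt{ab}\,I-\mathcal R)z\rangle-\langle z,\mathcal Rz\rangle .
$$
For $r\in[a,b]$, one has $(\sqrt{ab}-r)^2/r\le(\sqrt b-\sqrt a)^2$. Diagonalizing $\mathcal R$ therefore shows that $\dot V\le0$.

Since $\bar\mu p>k$, we have $V\ge\frac12\bar\mu k|x+y/\bar\mu|^2$, with equality at the start of a load response. Every unit load response thus satisfies $|x(s)|\le1/k+|y(s)|/\bar\mu$. Apply (17) and (18) with $s=\sqrt t$:
$$
|y(t)|\le\frac{|x(\sqrt t)|+Ct^{-1/2}}{t-\sqrt t}\le\frac1{kt}+Ct^{-3/2}\qquad(t\ge4). \tag{19}
$$

*Part (b).* The bound $1$ has been proved, so assume $kQ>p^2$. Given $\eta>0$, choose $\Gamma\in C^1$ with
$$
q\le\Gamma'\le Q,\qquad \Gamma(z)=qz\ \ (z\ge0),\qquad \Gamma(z)\le Qz+\eta\ \ (z\in\mathbb R).
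$$
It suffices to let $\Gamma'$ pass from $q$ to $Q$ in a short interval to the left of zero. Consider the response of $G_0=py+\Gamma(z)$ from $(-1/k,0,0)$. It follows (7) until its first peak.

Let $t_1\le\infty$ be the first positive zero of $y$, and let $M\ge m$ be the maximum of $y$ on $[0,t_1)$. At a maximizing time, $z=0$ and $\dot z\le0$, so $kx+pM\ge0$. This inequality persists until $t_1$, because $x$ increases. Define
$$
J=\frac1{2k}(kx+pM+\eta)^2+yz+\frac Q2y^2 .
$$
On $[0,t_1)$,
$$
\dot J=z^2+py(M-y)+y\bigl(Qz+\eta-\Gamma(z)\bigr)\ge0 .
$$
At the maximizing time $J\ge QM^2/2$. Letting $t\to t_1$, we obtain
$$
kx(t_1)\ge M(\sqrt{kQ}-p)-\eta\ge m(\sqrt{kQ}-p)-\eta .
$$
For small $\eta$ the right side is positive. Since $x(t)\to0$, this forces $t_1<\infty$. Apply Lemma 1 and let $\eta\to0$.

*Part (c).* The first inequality in (19) needs only (2). It therefore suffices to prove $|x|\le C_0\sqrt{1+L}$ along scalar unit load responses. By (11) and the first inequality in (15),
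$$
|y|+|z|\le C_0,\qquad \int_0^\infty z^2dt\le C_0. \tag{20}
$$
By symmetry of the class, consider a time $t$ with $x(t)>0$. Let $s$ be the last earlier zero of $x$, or $s=0$ if there is none. Then $0\le x(s)\le1/k$ and $x>0$ on $(s,t)$. On this interval,
$$
J_+=\tfrac k2x^2+y^+z+\tfrac Q2(y^+)^2
\qquad\text{satisfies}\qquad
\dot J_+\le z^2+2L\,y^+z^+
$$
almost everywhere. Indeed, on $\{y\le0\}$ the derivative is $kxy\le0$ almost everywhere. On $\{y>0\}$ it is $z^2+y(Qz-G)$, and there $G\ge Qz-2Lz^+$.

Let $(t',t'')$ be a maximal subinterval of $(s,t)$ on which $y>0$ and $z>0$. On it, $\dot z\le-qz$. Hence $z(t')>0$, so either $t'=s$ or $y(t')=0$. In the first case, $\int_{t'}^{t''}yz\le C_0$. In the second, $z+qy$ is nonincreasing, so $z\ge q(y(t'')-y)$ and
$$
\int_{t'}^{t''}z^2\ \ge\ \frac q2\,y(t'')^2=q\int_{t'}^{t''}yz .
$$
Summing and using (20) gives $\int_s^ty^+z^+\le C_0$. Thus $J_+(t)\le C_0(1+L)$, and $x(t)^2\le C_0(1+L)$. $\blacksquare$

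### D. Proof of Proposition 1

The bracket in (6) is at most $k/\mu+\mu L/2$. Hence $\Pi(q)\le\sqrt{2kL}\le\sqrt{kQ}$ once $L>2k/q^2$.

For the solution of (7), the function $Y(\tau)=p\,y(\tau/\sqrt p)$ satisfies
$$
Y'''+qp^{-1/2}Y''+Y'+kp^{-3/2}Y=0 .
$$
It converges to $1-\cos\tau$ in $C^2[0,\pi]$ as $p\to\infty$, so $\liminf_{p\to\infty}pm\ge2$. Since $\vartheta/(1-\vartheta)<2$, there is $p_0$ such that $pm>\vartheta/(1-\vartheta)$ for $p\ge p_0$. If $p_0\le p\le\vartheta\Pi(q)$, then
$$
m(\sqrt{kQ}-p)\ge pm(1-\vartheta)/\vartheta>1 .
$$
For $k/q<p\le p_0$, the solution of (7) has $\ddot y\ge1/2$ on an initial interval independent of $p$. Thus $m$ is bounded away from zero, and $m(\sqrt{kQ}-p)>1$ for large $L$. Theorem 2(b) applies in both cases. $\blacksquare$

### E. Proof of Theorem 3

Constants in this proof depend only on $K$. The Laplace transform of the error is
$$
\hat e(s)=\frac1{s\,(s^2+T+K(s))}.
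$$
It is strictly proper, and its number of poles is bounded independently of $T$.

*A slow mode.* We claim that, for large $T$, there is a simple pole $\lambda$ with residue of modulus at least $c/T$ such that
$$
\operatorname{Re}\lambda\ge-C/T,\qquad |\lambda-\lambda'|\ge c\max\{|\lambda|,|\lambda'|\} \tag{21}
$$
for every other pole $\lambda'$. If $K$ is analytic at zero, take $\lambda=0$.

Otherwise, let $j\ge1$ be the order of the pole of $K$ at zero. Near zero, write $s^2+K(s)=-(g(s)/s)^j$, with $g$ analytic and nonvanishing. Then $\hat e=s^{j-1}/(Ts^j-g^j)$. Since $s/g(s)$ is locally invertible, the poles in a fixed small disc are exactly
$$
s_\omega=\omega g(0)T^{-1/j}+O(T^{-2/j}),\qquad \omega^j=1 .
$$
They are simple, have residues $(1+o(1))/(jT)$, and satisfy the separation condition in (21). One of them also satisfies the first condition. For $j=1$ the pole is $O(1/T)$, for $j=2$ the sum of the two poles is $O(1/T)$, and for $j\ge3$ some $\omega g(0)$ has positive real part.

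*Removing the other modes.* We use the annihilating differences of Prony's method. For each other pole $\lambda'$, counted with multiplicity, set $\tau=1/(2\max\{|\lambda|,|\lambda'|\})$ and apply
$$
w(t)\longmapsto w(t)-\exp(-\lambda'\tau)\,w(t+\tau).
$$
Each operator increases the supremum norm on $[T,\infty)$ by a factor of at most $3$. It multiplies the mode $\exp(\lambda t)$ by $1-\exp((\lambda-\lambda')\tau)$. This factor is bounded away from zero, because $c/2\le|\lambda-\lambda'|\tau\le1$. The product of the operators annihilates all other modes of $e$. Therefore
$$
\sup_{t\ge T}|e(t)|\ge\frac cT\exp(T\operatorname{Re}\lambda)\ge\frac{c_K}T. \qquad\blacksquare
$$

## V. Interpretation

### A. Geometric interpretation

Estimates (12) and (15) control the difference between $y$ and $\bar y=-\nabla\Psi(x)$. Since $\dot x=y$, the integrator approximately follows the gradient flow of the convex function $\Psi$. Inequality (17) is the counterpart of the bound $t|\dot x(t)|\le|x(0)|$ for that flow.

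The extremal plants have a mechanical meaning. It is classical that a unit load step produces an integrated error of size $1/k_i$ [8]. A stiff stop at distance $\varepsilon$ from the set point holds the error near $\varepsilon$, so the integrator needs a time of about $1/(k_i\varepsilon)$ to take over the load. Theorem 2(a) says that, when $p>\Pi(q)$, no admissible plant is asymptotically slower.

The plants in Theorem 2(b) add heavy damping on the return stroke. The integrator then overshoots by order $\sqrt L$ before the plant meets a stop on the opposite side, and this larger offset must be removed at speed $\varepsilon$.

### B. Relation to the Routh–Hurwitz condition

By [4], one linear plant decides stability of the whole class. Linear plants do not determine the constant in (8). To see this, take $n=1$ and $G=\Lambda y+\psi z$, with $\Lambda\ge p$ and $\psi\in[q,Q]$. For bounded $\Lambda$ the decay is uniformly exponential. As $\Lambda\to\infty$, two poles have real part $-\psi/2+o(1)$ and bounded residues. The third is $-(1+o(1))k/\Lambda$, with residue $(1+o(1))/\Lambda$. Maximizing over $\Lambda$ gives the asymptotic worst case $\exp(-1)/(kt)$. Scalar linear plants therefore underestimate (8) by the factor $\exp(1)$.

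The lower bound on $D_{x_2}f$ is unnecessary for stability [4], but it cannot be removed from Theorem 1. Without it, the plants of Theorem 2(b) are admissible for every $Q$, and no uniform bound $C/t$ holds.

## VI. Numerical Illustration

The design in [3] has $L_1=L_2=1$ and $(k_p,k_i,k_d)=(2.6,1,2)$, so $p=1.6>\Pi(1)\approx1.396$. Theorem 2(a) gives $W(t)=1/t+O(t^{-3/2})$. After a unit load step, the time needed to guarantee $|e|\le\varepsilon$ over the whole class is therefore asymptotic to $1/\varepsilon$.

For a second example, fix $(k,p,q)=(1,3,3)$, which satisfies (2) for every $L$. The solution of (7) is $\frac12t^2\exp(-t)$, so $m=2\exp(-2)$. For $L\le9$, the choice $\mu=2/3$ in (6) gives $\Pi(3)<2.99$, and hence $tW(t)\to1$. For $L\ge21$, Theorem 2(b) gives
$$
\liminf_{t\to\infty}tW(t)\ge2\exp(-2)\bigl(\sqrt{3+2L}-3\bigr)>1 .
$$
Both cases have the same worst-case linear model, with a triple pole at $-1$.

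## VII. Conclusion

For plants with unbounded stiffness, bounded damping, and symmetric partial Jacobians, every robustly stabilizing PID controller with scalar gains has worst-case load-step error of exact order $1/t$. Above the endpoint-balanced boundary, this error is asymptotic to $1/(k_it)$. In the range $k/q<p\le\Pi(q)$ we have bounded the asymptotic constant, but have not computed it or shown that $tW(t)$ converges. The integrated-error bound and the upper bound of order $\sqrt L$ are proved only for scalar plants.
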